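\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ar}{\leftarrow}
\newcommand{\no}{\mathit{not}\,}
\newcommand{\ES}{\mathit{ES}}
\newcommand{\LF}{\mathit{LF}}
\newcommand{\ext}{\mathit{ext}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\bf Bonds for Logic Programs:\\ The Fewest Loop Formulas for a Given Outline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gebser, Lee and Lierler proved that the loop formulas of elementary sets suffice to single out the stable models of a disjunctive program, and Ji et al.\ narrowed these sets to proper loops. We introduce a class of sets called bonds. It is determined by the \emph{outline} of a program, which records the pairs of a head atom and a positive body, and the negation-free rules with one head atom and at most one body atom. We prove that the disjunctive loop formulas of bonds suffice for every disjunctive program, and that bonds can be recognized in polynomial time. For every outline, no smaller family of sets suffices for all programs with that outline. Some nondisjunctive programs have linearly many bonds and exponentially many proper loops with inequivalent formulas. Some disjunctive programs have linearly many bonds, while every sufficient family of elementary sets is exponential. A head-cycle-free program never has more bonds than elementary sets. Other programs may, but a variant of our theorem never uses more formulas than there are elementary sets. Finally, deciding the least number of loop formulas becomes {\sf NEXP}-complete if the outline also records negation-free rules with two body atoms, or which atoms share a head, or the whole program.
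\end{abstract}

\section{Introduction}

The theorem of Lin and Zhao~\cite{lz} turns a nondisjunctive program into a propositional theory with the same answer sets, at the price of one formula for each loop. Lee and Lifschitz~\cite{ll} carried it over to disjunctive programs, and Lee~\cite{lee} recast it as a statement about unfounded sets: every nonempty set of atoms has a loop formula, and those of loops are enough. The worst case is exponential, and under a standard complexity assumption no translation without new atoms is polynomial~\cite{lr}. For a particular program, however, most loop formulas may be unnecessary.

Several papers have identified unnecessary ones. Gebser and Schaub~\cite{gs} kept only elementary loops. Gebser, Lee and Lierler~\cite{gll,gll2} replaced these by elementary sets, which also serve for disjunctive programs. Ji et al.~\cite{ji14,ji15} kept only proper loops, a subclass of the elementary ones, and strengthened their formulas. For disjunctive programs, recognizing an elementary set or a proper loop is {\sf coNP}-complete~\cite{gll,ji15}. These results show that certain sets are enough, and leave open how many are needed.

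We answer this question exactly for criteria that inspect a certain part of the program, which we call its outline. The answer is a class of sets that we call bonds. Their loop formulas characterize the stable models of every disjunctive program (Theorem~\ref{thm:lf}(f)), no smaller family works for all programs with the same outline (Theorem~\ref{thm:opt}), and they can be recognized in polynomial time even in the presence of disjunction (Theorem~\ref{thm:dec}). Bonds need not be elementary, or even loops. They can be exponentially fewer than proper loops and than any sufficient family of elementary sets (Propositions~\ref{prop:nd} and~\ref{prop:dis}). We also show that the outline marks a boundary: in three natural ways of using more information, the optimum is {\sf NEXP}-complete to decide (Theorem~\ref{thm:nexp}). Proofs are collected in Section~\ref{sec:proofs}.

\section{Nondisjunctive Programs}

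\subsection{Review of Loop Formulas: Nondisjunctive Case}

Programs are finite sets of rules over a finite set $V$ of $n$ atoms, all of which we count as occurring in the program. A \emph{nondisjunctive rule} has the form $a\ar B,F$ or, if it is a constraint, $\ar B,F$. Here $a$ is an atom, $B$ is a set of atoms, and $F$ is a conjunction of \emph{negative literals} $\no c$ and $\no\no c$. Constraints and double negation are admitted in~\cite{gll} only for disjunctive programs; we admit them throughout. An interpretation is the set of its true atoms. It is a \emph{stable model} if it is a minimal model of the program obtained by deleting the rules whose $F$ it falsifies and erasing $F$ from the others.

The \emph{dependency graph} has an edge from the head of each rule to each atom of its $B$. A \emph{loop} is a nonempty set that induces a strongly connected subgraph. For $Y\subseteq V$, the formula $\ES(Y)$ is the disjunction of $B\land F$ over the rules with $a\in Y$ and $B\cap Y=\emptyset$. The set $Y$ is \emph{unfounded} w.r.t.\ $X$ if $X\not\models\ES(Y)$. The \emph{conjunctive} and the \emph{disjunctive loop formula} of a nonempty $Y$ are
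\[
\LF(Y):\ \textstyle\bigwedge Y\to\ES(Y),\qquad\qquad
\LF^\lor(Y):\ \textstyle\bigvee Y\to\ES(Y).
\]
A subset $Z$ of $Y$ is \emph{outbound} in $Y$ if some rule has $a\in Z$, $B\cap Z=\emptyset$ and $B\cap Y\neq\emptyset$. A nonempty $Y$ is \emph{elementary} if all its nonempty proper subsets are outbound in it.

\begin{thm}[\cite{lee,gll}]\label{thm:lf}
For a model $X$ of a program $\Pi$, the following are equivalent:
\begin{description}
\item[\textnormal{(a)}] $X$ is stable;
\item[\textnormal{(b)}] no nonempty subset of $X$ is unfounded w.r.t.\ $X$;
\item[\textnormal{(c)}] $X$ satisfies $\LF(Y)$ for every loop $Y$;
\item[\textnormal{(d)}] $X$ satisfies $\LF(Y)$ for every elementary set $Y$.
\end{description}
\end{thm}

The letter (e) is used in~\cite{gll} for a condition in which the sets depend on $X$, so our conditions will be (f) and (g).

We say that $Y$ \emph{refutes} $X$ if $X\not\models\LF^\lor(Y)$. No set refutes a stable model (Lemma~\ref{lem:es}). A family of sets is \emph{complete} for $\Pi$ if every non-stable model of $\Pi$ is refuted by one of its members. Since $\LF^\lor(Y)$ entails $\LF(Y)$, the elementary sets form a complete family. For the same reason, a lower bound on complete families also holds for conjunctive loop formulas, and for any antecedent in between.

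\subsection{Bonds for Nondisjunctive Programs}

A \emph{link} of $\Pi$ is a pair $(a,B)$ such that $\Pi$ has a rule $a\ar B,F$. The link is \emph{firm} if $|B|\le1$ and $\Pi$ contains the rule $a\ar B$ itself, with no negative literals.

An \emph{outline} is a pair $O=(L,L_0)$, where $L$ is a set of pairs $(a,B)$, and $L_0\subseteq L$ contains only pairs with $|B|\le1$. It is an outline \emph{of} $\Pi$ if $L$ is the set of links of $\Pi$ and all members of $L_0$ are firm. The \emph{full} outline of $\Pi$ has all firm links in $L_0$, and the \emph{plain} outline has $L_0=\emptyset$.

Fix an outline. A set $W\subseteq V$ \emph{violates} a link $(a,B)$ if $B\subseteq W$ and $a\notin W$. We say that $W$ is
\begin{itemize}
\item \emph{closed} if it violates no link of $L_0$;
\item \emph{grounded} if its atoms can be listed so that each atom $a$ has a link $(a,B)\in L$ with all of $B$ listed before $a$;
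\item a \emph{base} if it is closed, grounded and different from $V$.
\end{itemize}
A base is a place where a derivation may stop. The \emph{entries} of a base $W$ are the heads of the links that it violates; they are the atoms with which the derivation could go on.

For a base $W$, an entry $e$ and a set $X\supseteq W$, let $R_X(e)$ be the least closed set $R\supseteq W\cup\{e\}$ such that, for all $(a,B)\in L$,
\begin{equation}\label{eq:R}
a\in X,\quad B\subseteq R\cap X,\quad B\not\subseteq W\qquad\text{imply}\qquad a\in R .
\end{equation}
Thus $R_X(e)$ is what follows from $e$ by the links of $L_0$, and by the links inside $X$ that were not already applicable in $W$.

\begin{definition}
A \emph{core} of a base $W$ is a closed set $X\supsetneq W$ such that $X\subseteq R_X(e)$ for every entry $e$ of $W$. A set $Y$ is a \emph{bond} if $V\setminus Y$ is a base that has a core. The number of bonds is denoted by $\beta(O)$.
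\end{definition}

The bonds of a program are those of its full outline, and its \emph{plain bonds} are those of its plain outline. The name is borrowed from graph theory, where it denotes a minimal cut; see Proposition~\ref{prop:cut}.

\medskip
\noindent{\bf Theorem~\ref{thm:lf}(f).}
{\it For any outline $O$ of $\Pi$, conditions (a)--(d) are equivalent to
\begin{description}
\item[\textnormal{(f)}] $X$ satisfies $\LF^\lor(Y)$ for every bond $Y$ of $O$.
\end{description}
From a nonempty unfounded subset of $X$, a bond that refutes $X$ can be computed in polynomial time.}
\medskip

Take the running example of~\cite{gll}:
\[
p\ar\no s\qquad p\ar r\qquad q\ar r\qquad r\ar p,q .
\]
It has seven loops and six elementary sets. Its only bases are $\emptyset$ and $\{p\}$. The first has the single entry $p$ and the core $\{p\}$. The second has no entries, so $V$ is a core of it. Hence there are two bonds, with the formulas
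\[
p\lor q\lor r\lor s\to\neg s,\qquad\qquad q\lor r\lor s\to\bot .
\]
They leave only the stable model $\{p\}$. Neither bond is a loop.

\subsection{Optimality of Bonds}

The next theorem is a matching lower bound. It holds for each outline separately, and for families of arbitrary sets.

\begin{thm}\label{thm:opt}
Let $O=(L,L_0)$ be an outline. Any family that is complete for all nondisjunctive programs with full outline $O$ has at least $\beta(O)$ members. The same bound holds for any family that is complete for the single program
\[
\begin{array}{lll}
a\ar B & & \text{for } (a,B)\in L_0,\\
a\ar B,\no g_l\quad & g_l\ar\no\no g_l\quad & \text{for } l=(a,B)\in L\setminus L_0,
\end{array}
\]
in which the $g_l$ are new atoms.
\end{thm}

The elementary sets of a nondisjunctive program are determined by its links, and so are its plain bonds. Applying Theorem~\ref{thm:opt} to these two families gives the following.

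\begin{cor}\label{cor:count}
A nondisjunctive program has at most as many bonds as plain bonds, and at most as many plain bonds as elementary sets.
\end{cor}

The saving can be exponential. Let $\Pi_1$ consist of the following rules, for $1\le i,j\le m$:
\[
\begin{array}{lll}
p_i\ar\no s\quad & p_i\ar p_j,\no t\ \ (i\ne j)\quad & p_{i+1}\ar p_i\ \ (i<m)\\
s\ar\no t & t\ar\no s .
\end{array}
\]

\begin{prop}\label{prop:nd}
Program $\Pi_1$ has $m+2$ bonds. It has $2^m+1$ plain bonds, so any family that is complete for all programs with its links has at least $2^m+1$ members.
\end{prop}

In particular, any criterion that ignores negative literals is exponentially worse on $\Pi_1$. Proper loops are such a criterion, as we discuss in Section~\ref{sec:comp}.

\subsection{Deciding Bonds}

The definition of a bond quantifies over cores, but no search is needed. For a base $W$, put
\[
X_0=V,\qquad X_{i+1}=X_i\cap\bigcap_{e\text{ an entry of }W}R_{X_i}(e).
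\]

\begin{thm}\label{thm:dec}
For any outline and any base $W$, the set $V\setminus W$ is a bond iff $X_n\neq W$. Hence deciding whether a given set is a bond takes polynomial time.
\end{thm}

\section{Disjunctive Programs}

\subsection{Review of Loop Formulas: Disjunctive Case}

A \emph{disjunctive rule} has the form $A\ar B,F$, where $A$ is a set of atoms read as a disjunction. Stable models are defined as before, and the dependency graph has edges from the atoms of $A$ to those of $B$. Now $\ES(Y)$ is the disjunction of
\[
B\land F\land\textstyle\bigwedge_{a\in A\setminus Y}\neg a
\]
over the rules with $A\cap Y\ne\emptyset$ and $B\cap Y=\emptyset$. A subset $Z$ is outbound in $Y$ if some rule has $\emptyset\ne A\cap Y\subseteq Z$, $B\cap Z=\emptyset$ and $B\cap Y\neq\emptyset$. With these definitions, conditions (a)--(d) of Theorem~\ref{thm:lf} remain equivalent~\cite{lee,gll}. A program is \emph{head-cycle-free}~\cite{bd} if no loop contains two atoms of one head.

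\subsection{Bonds for Disjunctive Programs}

A rule $A\ar B,F$ contributes the links $(a,B)$ for all $a\in A$. Firm links still come only from negation-free rules with one head atom and at most one body atom. Outlines and bonds are then defined as before.

\emph{Theorem~\ref{thm:lf}(f) holds for all disjunctive programs}, and we prove it in this generality. Theorems~\ref{thm:opt} and~\ref{thm:dec} are statements about outlines and need no change. So $\beta(O)$ is exactly the least size of a family that is complete for all disjunctive programs with outline $O$, and bonds are recognizable in polynomial time although elementary sets are not, unless ${\sf P}={\sf NP}$.

For disjunctive programs, the restriction to elementary sets can itself cost an exponential factor. Let $\Pi_2$ consist of the following rules, for $1\le i\le m$:
\[
q_i\,;r_i\ar p\qquad p\ar q_i\qquad p\ar r_i\qquad p\ar\no s\qquad s\ar\no t\qquad t\ar\no s .
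\]

\begin{prop}\label{prop:dis}
Program $\Pi_2$ has $2m+3$ plain bonds and at most that many bonds. It has $2^m$ non-stable models no two of which are refuted by the same elementary set.
\end{prop}

Corollary~\ref{cor:count} extends to head-cycle-free programs. Indeed, each loop of such a program meets each head in at most one atom, so its elementary sets are those of the nondisjunctive program formed by its links. The corollary does not extend to all programs. For $n\ge3$, the rules $(V\setminus\{a\})\ar a$ and $a\ar\no\no a$, for $a\in V$, make every nonempty set a bond, while no elementary set has more than two atoms. The next proposition lets us have both savings at once.

\begin{prop}\label{prop:hat}
For any disjunctive program and any nonempty $U\subseteq V$, one can compute in polynomial time a plain bond $\widehat U$ such that $\ES(\widehat U)$ entails $\ES(U)$, and either $U\subseteq\widehat U$, or $\widehat U\cap U$ meets the head of a rule with $B\cap U=\emptyset$. In particular, $\LF^\lor(\widehat U)$ entails $\LF(U)$.
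\end{prop}

Together with condition (d), this gives a theorem that never uses more formulas than there are elementary sets, nor more than there are plain bonds.

\medskip
\noindent{\bf Theorem~\ref{thm:lf}(g).}
{\it For any disjunctive program, conditions (a)--(d) are equivalent to
\begin{description}
\item[\textnormal{(g)}] $X$ satisfies $\LF^\lor(Y)$ for every $Y$ in $\{\widehat U\mid U\text{ is elementary}\}$.
\end{description}}

\subsection{Programs with Few Bonds}

Call a link $(a,B)$ \emph{forward} if $B$ is contained in a grounded set that omits $a$. The \emph{forward graph} has edges from $a$ to the atoms of $B$ for the forward links $(a,B)$. Let $\kappa$ be the number of atoms that lie on a cycle of this graph and head at least two forward links.

\begin{prop}\label{prop:few}
A disjunctive program has at most $n+2^\kappa$ plain bonds. They can be listed, and the stability of a model can be decided, in time $2^\kappa$ times a polynomial in the size of the program.
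\end{prop}

Programs with an acyclic dependency graph, the subject of Fages's theorem~\cite{fages}, have $\kappa=0$. So does $\Pi_2$. This remains true after adding $q_i\ar p,\no s$ and $r_i\ar p,\no s$, which contribute no new links. Then $\{p,q_1,r_1\}$ is elementary, so the program lies outside the tractable class of head-elementary-loop-free programs~\cite{gll2}. Forward links adapt the notion of a dominator from reducible flow graphs~\cite{hu}; Drescher and Walsh~\cite{dw} use dominators for propagation in answer set solving.

\subsection{Deciding the Least Number of Loop Formulas}

An outline forgets which atoms share a head, which of the longer rules are negation-free, and what the negative literals are. Each of these can be used to save more formulas, but then the optimum becomes very hard to determine.

A \emph{frame} is a pair $(H,H_0)$ of negation-free programs with $H_0\subseteq H$. A program $\Pi$ is an \emph{instance} of it if $H_0\subseteq\Pi$ and erasing all negative literals turns $\Pi$ into $H$. Let $\tau(H,H_0)$ be the least size of a family that is complete for all instances, and let $\tau(\Pi)$ be the least size of a family that is complete for $\Pi$. If all rules of $H$ have exactly one head atom and all rules of $H_0$ have at most one body atom, then the frame is an outline, and $\tau(H,H_0)$ is its number of bonds.

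\begin{thm}\label{thm:nexp}
With $k$ written in binary, the following problems are {\sf NEXP}-complete:
\begin{description}
\item[\textnormal{(i)}] whether $\tau(H,H_0)\le k$, where each rule of $H$ has one head atom and at most two body atoms;
\item[\textnormal{(ii)}] whether $\tau(H,\emptyset)\le k$, where $H$ is disjunctive;
\item[\textnormal{(iii)}] whether $\tau(\Pi)\le k$, where $\Pi$ is nondisjunctive.
\end{description}
\end{thm}

A class of sets that is recognizable in exponential time can be counted in exponential time. So, unless ${\sf EXP}={\sf NEXP}$, no such class attains the optimum in any of these three settings.

\section{Comparison}\label{sec:comp}

The closest earlier work is that on proper loops. For a nonempty set $U$, let $\ext(U)$ be the set of links $(a,B)$ with $a\in U$ and $B\cap U=\emptyset$. For nondisjunctive programs, Ji et al.~\cite{ji14} discard an elementary loop $U$ when another loop, not necessarily contained in $U$, has a nonempty and strictly smaller set of external rules. To compensate, they shorten the antecedent of $\LF(U)$ to the atoms that head an external rule. The idea of comparing the external supports of sets that are not nested is theirs. The idea of removing underivable atoms first appears in~\cite{cjl}. Both are related to our plain outlines.

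\begin{prop}\label{prop:cut}
If $V$ is grounded, then $Y\mapsto\ext(Y)$ is a bijection from the plain bonds to the inclusion-minimal sets of the form $\ext(U)$. If the program is nondisjunctive and $(a,\emptyset)$ is a link for every atom $a$, then its plain bonds are exactly its elementary sets.
\end{prop}

Thus, for the plain outline of a nondisjunctive program with $V$ grounded, Theorem~\ref{thm:lf}(f) is essentially the theorem of~\cite{ji14}, with one set kept for each minimal $\ext(U)$. In this case our contribution is Theorem~\ref{thm:opt}, which shows that no further reduction is possible from the links alone. In the second case of Proposition~\ref{prop:cut}, it shows the same for Theorem~\ref{thm:lf}(d).

Outside these cases, bonds improve on proper loops in three ways.

First, they use firm links. In $\Pi_1$, every nonempty $P\subseteq\{p_1,\dots,p_m\}$ is a proper loop, and its shortened formula is $\LF(P)$. These $2^m-1$ formulas are pairwise inequivalent, because $P\cup\{s,t\}$ falsifies $\LF(P)$ and satisfies $\LF(P')$ whenever $P'\not\subseteq P$. There are only $m+2$ bonds.

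Second, Proposition~\ref{prop:dis} gives an exponential separation from \emph{every} complete family of elementary sets of a disjunctive program, whichever antecedents are used.

Third, bonds stay tractable under disjunction. Ji, Wan and Xiao~\cite{ji15} regain tractability by passing to larger classes, the weak elementary and the weak proper loops. By Proposition~\ref{prop:hat}, $\LF^\lor(\widehat U)$ entails the shortened formula of $U$ as well as $\LF(U)$. So any sufficient family of either kind of formula can be replaced by a family of plain bonds that is no larger.

\section{Conclusion}

We have refined the theorem on elementary sets to a theorem on bonds, which is optimal for every outline. Bonds can be recognized in polynomial time for all disjunctive programs, and a violated bond can be obtained in polynomial time from any nonempty unfounded subset of a model. A SAT-based solver can therefore confine itself to their formulas.

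The optimality is relative to the outline, and a particular program may need fewer formulas. Theorem~\ref{thm:nexp} shows that, unless ${\sf EXP}={\sf NEXP}$, this cannot be remedied by another easily recognized class. We have not tested whether bonds speed up solvers in practice.

\section{Proofs}\label{sec:proofs}

Programs in this section are disjunctive unless stated otherwise.

\begin{lemma}\label{lem:es}
Let $X$ be a model of $\Pi$. Then $X\models\ES(Y)$ iff some rule of $\Pi$ satisfies
\begin{equation}\label{eq:es}
X\models F,\qquad B\subseteq X\setminus Y,\qquad \emptyset\ne A\cap X\subseteq Y .
\end{equation}
Consequently, $Y$ refutes $X$ iff $Y\cap X$ is nonempty and unfounded w.r.t.\ $X$, and no set refutes a stable model.
\end{lemma}

\begin{proof}
A rule that satisfies (\ref{eq:es}) contributes a true disjunct to $\ES(Y)$. Conversely, a true disjunct gives $X\models F$, $B\subseteq X\setminus Y$ and $A\cap X\subseteq Y$, and $A\cap X\ne\emptyset$ because $X$ is a model. Condition (\ref{eq:es}) depends on $Y$ only through $Y\cap X$. The last claim follows from Theorem~\ref{thm:lf}(b).
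\end{proof}

\subsection{Gaps and Bases}

Fix an outline. Intersections of closed sets are closed. Unions of nonempty collections of closed sets are closed too, because the links of $L_0$ have at most one body atom. Unions of grounded sets are grounded, so every set has a largest grounded subset, which forward chaining computes in polynomial time.

A \emph{gap} is a pair $(D,X)$ of closed sets with $D\subsetneq X$. Put
\[
\delta_X(Z)=\{(a,B)\in L\mid B\subseteq Z\cap X,\ a\in X\setminus Z\}.
\]
A set $Z$ \emph{covers} the gap $(D,X)$ if $X\not\subseteq Z$ and $\delta_X(Z)\subseteq\delta_X(D)$. In particular, $D$ covers it.

\begin{lemma}\label{lem:norm}
If $Z$ covers some gap, then there is a base $Z^\circ$, depending only on $Z$, that covers every gap covered by $Z$. If $Z$ is closed, then $Z^\circ$ is its largest grounded subset.
\end{lemma}

\begin{proof}
Let $Z$ cover $(D,X)$. Then $Z\cap X$ is closed. Otherwise it violates a link of $L_0$, whose head is in $X$ because $X$ is closed. This link lies in $\delta_X(Z)\subseteq\delta_X(D)$, although $D$ is closed.

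Let $Z^-$ be the union of all closed subsets of $Z$. It is closed, and $Z^-\cap X=Z\cap X$, so it covers $(D,X)$. Let $Z^\circ$ be the largest grounded subset of $Z^-$. By maximality, every link violated by $Z^\circ$ has its head outside $Z^-$, and so is violated by $Z^-$. Hence $Z^\circ$ is closed and $\delta_X(Z^\circ)\subseteq\delta_X(Z^-)$. As $X\not\subseteq Z^\circ$, the set $Z^\circ$ is a base that covers $(D,X)$. Its definition does not involve the gap.
\end{proof}

\begin{lemma}\label{lem:cover}
For every gap, one can compute in polynomial time a bond whose complement covers the gap.
\end{lemma}

\begin{proof}
Let the gap be $(D,X)$, and start with the base $W=D^\circ$, which covers it. The set $X'=X\cup W$ is closed and properly contains $W$. If it is a core of $W$, output $V\setminus W$.

Otherwise there is an entry $e$ such that $R=R_{X'}(e)$ does not contain $X'$. The set $R$ is closed. It is grounded: list $W$, then $e$, then the other atoms in the order in which they are added. So $R$ is a base with $W\subsetneq R$, and $X\not\subseteq R$. Let $(a,B)\in\delta_X(R)$. Then $a\in X'\setminus R$ and $B\subseteq R\cap X'$, so $B\subseteq W$ by (\ref{eq:R}). Hence $(a,B)\in\delta_X(W)\subseteq\delta_X(D)$. Thus $R$ covers $(D,X)$. Replace $W$ by $R$ and repeat. This can happen at most $n$ times.
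\end{proof}

\begin{lemma}\label{lem:unique}
If $X$ is a core of a base $W$, then $W$ is the only base that covers $(W,X)$.
\end{lemma}

\begin{proof}
Let $W'$ be a base that covers $(W,X)$. Suppose that $W\not\subseteq W'$, and take the first atom outside $W'$ in a grounded listing of $W$. Its link is in $\delta_X(W')$, but not in $\delta_X(W)$, because its head is in $W$. So $W\subseteq W'$.

Suppose that $W'\ne W$. The first atom outside $W$ in a grounded listing of $W'$ is an entry $e$ of $W$. The set $W'$ is closed and contains $W\cup\{e\}$. It also satisfies (\ref{eq:R}) in place of $R$, since a counterexample would be a link in $\delta_X(W')\setminus\delta_X(W)$. Therefore $X\subseteq R_X(e)\subseteq W'$, which contradicts the definition of covering.
\end{proof}

\subsection{Proofs of the Results on Bonds}

\begin{proof}[Proof of Theorem~\ref{thm:lf}(f)]
A stable model satisfies (f) by Lemma~\ref{lem:es}. Let $X$ be a non-stable model, let $U\subseteq X$ be nonempty and unfounded, and put $D=X\setminus U$. The set $X$ is closed because it is a model. The set $D$ is closed, because a firm link violated by $D$ would have its head in $U$, and its rule would satisfy (\ref{eq:es}) for $U$. So $(D,X)$ is a gap.

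By Lemma~\ref{lem:cover}, we can compute a bond $Y$ such that $W=V\setminus Y$ covers $(D,X)$. Then $Y\cap X\ne\emptyset$. Suppose that a rule $A\ar B,F$ satisfies (\ref{eq:es}) for $Y$. For each $a\in A\cap X$, the link $(a,B)$ is in $\delta_X(W)$, and so in $\delta_X(D)$. Hence $B\subseteq D$ and $A\cap X\subseteq U$. The rule therefore satisfies (\ref{eq:es}) for $U$, which is impossible. So $Y$ refutes $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $W$ be a base with a core $X$, and fix $x\in X$. Let $K$ be the set of links violated by $W$ or by $X$. Both sets are closed, so $K\cap L_0=\emptyset$. Form a program with one rule for each $(a,B)\in L$:
\[
\begin{array}{ll}
a\ar B & \text{if }(a,B)\in L_0,\\
a\ar B,\no x & \text{if }(a,B)\in K,\\
a\ar B,\no\no x\quad & \text{otherwise.}
\end{array}
\]
Its full outline is $O$. The set $X$ is a model of it, and is not stable, because $X\setminus W$ is unfounded.

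Let $Y$ refute $X$, and put $Z=V\setminus Y$. Then $X\not\subseteq Z$. Every link in $\delta_X(Z)$ belongs to $K$, for otherwise its rule satisfies (\ref{eq:es}) for $Y$. Such a link has its head in $X$, so it is violated by $W$ and lies in $\delta_X(W)$. Thus $Z$ covers $(W,X)$, and $Z^\circ=W$ by Lemmas~\ref{lem:norm} and~\ref{lem:unique}. So $Y$ determines $W$, and different bonds require different members of the family.

For the single program, use the model $X\cup\{g_l\mid l\in K\}$. In it, the rule of a link has a false negative part exactly when the link is in $K$. A refuting set $Y$ contains no true atom $g_l$, because of the rule $g_l\ar\no\no g_l$. So $Y$ meets $X$, and the same argument applies to $Z=V\setminus Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
The sets $X_i$ are closed, contain $W$ and decrease, so $X_{n+1}=X_n$. Hence $X_n\subseteq R_{X_n}(e)$ for every entry $e$, and $X_n$ is a core if $X_n\neq W$.

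Conversely, $R_X(e)$ is monotone in $X$. If $X$ is a core and $X\subseteq X_i$, then $X\subseteq R_X(e)\subseteq R_{X_i}(e)$ for every entry $e$, so $X\subseteq X_{i+1}$. By induction, $W\subsetneq X\subseteq X_n$.

Testing whether a set is a base, and computing each $R_{X_i}(e)$, is done by forward chaining.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nd}]
In $\Pi_1$ every atom $a$ has the link $(a,\emptyset)$. So, for either outline, every set is grounded, and all atoms outside a base are entries. If $s$ is an entry, then $R_X(s)=W\cup\{s\}$, and $s\notin R_X(e)$ for any other entry $e$. So the only bond containing $s$ is $\{s\}$, and likewise for $t$.

If $s,t\in W$, then $R_V(e)=V$ for each entry $e$, so $V$ is a core. For the plain outline this gives all nonempty subsets of $\{p_1,\dots,p_m\}$. For the full outline $W$ must be closed, which leaves the $m$ sets $\{p_1,\dots,p_i\}$. The lower bound is Theorem~\ref{thm:opt} for the plain outline.
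\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hat}]
Use the plain outline, and let $G$ be the largest grounded set. It violates no link.

If $U\cap G=\emptyset$, put $\widehat U=V\setminus G$. This is a bond, since $G$ is a base without entries. It contains $U$, and $\ES(\widehat U)$ is $\bot$.

Otherwise $(G\setminus U,G)$ is a gap. Let $\widehat U=V\setminus W$ be the bond given by Lemma~\ref{lem:cover}. Then $W\subsetneq G$, and every link violated by $W$ has its head in $G$. Hence
\[
\ext(\widehat U)=\delta_G(W)\subseteq\delta_G(G\setminus U)\subseteq\ext(U).
\]
The first atom outside $W$ in a grounded listing of $G$ heads a link of $\ext(\widehat U)$, and so is the required atom of $\widehat U\cap U$.

Now let a rule have $A\cap\widehat U\neq\emptyset$ and $B\cap\widehat U=\emptyset$. Then $(a,B)\in\ext(U)$ for each $a\in A\cap\widehat U$. So $B\cap U=\emptyset$, $A\cap U\neq\emptyset$ and $A\setminus U\subseteq A\setminus\widehat U$. The disjunct of this rule in $\ES(\widehat U)$ therefore entails its disjunct in $\ES(U)$.
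\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
A base $W$ is the largest grounded set that contains none of its entries, because the first atom outside $W$ in any grounded listing is an entry. So $W$ is determined by its set of entries, and can be computed from it.

Let $X$ be a core of $W$ for the plain outline. Every entry $e$ lies in $X$. Otherwise (\ref{eq:R}) adds nothing to $W\cup\{e\}$, and $X\subseteq R_X(e)$ gives $X\subseteq W$.

Let $e\neq e'$ be entries, so that $e\in R_X(e')$. List $R_X(e')$ as $W$, then $e'$, then the atoms added by (\ref{eq:R}). Each added atom has a link whose body is listed earlier and is not contained in $W$. Such a link is forward. Following these links to earlier atoms outside $W$ gives a path from $e$ to $e'$ in the forward graph. By symmetry there is a path back. Moreover, $e$ has a second forward link, whose body is contained in $W$.

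So the set of entries is a singleton or a subset of the $\kappa$ atoms. Try these at most $n+2^\kappa$ candidates, test each by Theorem~\ref{thm:dec}, and apply Theorem~\ref{thm:lf}(f).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dis}]
The links $(p,\{q_i\})$ and $(p,\{r_i\})$ are not forward, so the forward graph of $\Pi_2$ is acyclic. Since $V$ is grounded, every base has an entry. By the preceding proof, the plain bonds correspond to bases with exactly one entry $e$, and every such base $W$ has the core $W\cup\{e\}$. These bonds are $\{s\}$, $\{t\}$, the sets $\{q_i\}$ and $\{r_i\}$, and $V\setminus\{s,t\}$. By Theorem~\ref{thm:opt}, the full outline has no more bonds than that.

Let $T$ contain exactly one of $q_i,r_i$ for each $i$, and nothing else. Then $\{p,s\}\cup T$ is a model whose only nonempty unfounded subset is $\{p\}\cup T$. So any set that refutes it contains $T$. A set $Y$ that refutes two of these $2^m$ models contains both $q_i$ and $r_i$ for some $i$. Then $\{q_i\}$ is not outbound in $Y$, and $Y$ is not elementary.
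\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
Note that $\ext(U)=\delta_V(V\setminus U)$. Let $Y=V\setminus W$ be a plain bond, and let $X$ be a core of $W$. As shown for Proposition~\ref{prop:few}, $X$ contains all entries. So does $R_V(e)\supseteq R_X(e)$, for each entry $e$. Hence $R_V(e)$ violates no link, and equals $V$ because $V$ is grounded. Thus $V$ is a core.

Suppose that $\ext(U)\subseteq\ext(Y)$, and put $Z=V\setminus U$. Then $Z$ covers $(W,V)$, so $Z^\circ=W$ by Lemmas~\ref{lem:norm} and~\ref{lem:unique}. As $Z^\circ$ also covers $(Z,V)$, we get $\ext(Y)\subseteq\ext(U)$. So $\ext(Y)$ is minimal. If $U$ is a bond too, then $Z=Z^\circ=W$, so the map is injective. Lemma~\ref{lem:cover}, applied to the gaps $(V\setminus U,V)$, shows that it is onto.

If all $(a,\emptyset)$ are links, then $\ext(U)\subseteq\ext(Y)$ implies $U\subseteq Y$. For a nondisjunctive program and $U\subsetneq Y$, this inclusion holds iff $U$ is not outbound in $Y$. So $Y$ is a plain bond iff it is elementary.
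\end{proof}

\subsection{Proof of Theorem~\ref{thm:nexp}}

For membership, guess a family of at most $2^n$ sets and check all interpretations $X$. In (i) and (ii), an instance matters for $X$ only through the set of those rules of $H$ that have a variant whose negative part is true in $X$. This can be any set between $H_0$ and $H$, and we check all of them. The total time is exponential.

For hardness, we use an intermediate problem. A word $y\in\{0,1\}^m$ \emph{matches} a pattern $\rho\in\{0,1,*\}^m$ if $y_i=\rho_i$ whenever $\rho_i\ne *$. A \emph{pattern formula} is a CNF $\varphi$ whose variables include $c_i^0,c_i^1,c_i^*$ for $1\le i\le m$, such that each satisfying assignment makes exactly one of the three true for each $i$. Each satisfying assignment thus defines a pattern. Let $\pi(\varphi)$ be the least size of a set of words that contains a match for each of these patterns.

\begin{lemma}\label{lem:pattern}
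Deciding whether $\pi(\varphi)\le k$ is {\sf NEXP}-hard.
\end{lemma}

\begin{proof}
It is {\sf NEXP}-complete to decide whether a simple graph $G$ on $\{0,1\}^d$, given by a circuit for its adjacency relation, is 3-colorable~\cite{py,kp}. Let $G_1$ be the Cartesian product of $G$ with a triangle. Then $G$ is 3-colorable iff $G_1$ has an independent set of size $2^d$, that is, a vertex cover of size $2^{d+1}$.

We remove triangles by a form of Poljak's subdivision~\cite{poljak}. The graph $G_2$ keeps the vertices of $G_1$ and none of its edges. For each ordered pair $(u,v)$ of them it has two new adjacent vertices. If $uv$ is an edge of $G_1$, the first new vertex is joined to $u$ and the second to $v$. A vertex cover of $G_1$ extends to one of $G_2$ by one new vertex per pair. Conversely, a cover of $G_2$ that contains both new vertices of a pair $(u,v)$ may trade the first for $u$. Once it has exactly one new vertex per pair, its old vertices cover $G_1$. So $G$ is 3-colorable iff the triangle-free graph $G_2$ has a vertex cover of size $k=2^{d+1}+9\cdot4^d$.

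Write the vertices of $G_2$ as bit strings of length $\ell=O(d)$. Encode a vertex $v$ by a word $y(v)$ of length $m=2^{16}\ell^4$. It has one position for each choice of indices $i_1,\dots,i_4$ and function $f:\{0,1\}^4\to\{0,1\}$, and holds $f(v_{i_1},\dots,v_{i_4})$ there. The pattern of an edge $uv$ agrees with $y(u)$ and $y(v)$ where they agree, and is $*$ elsewhere.

The word $y(v)$ matches the patterns of all edges at $v$. If $uv$ and $u'v'$ are disjoint edges, then four indices suffice to distinguish each of $u,v$ from each of $u',v'$. So at some position one pattern is $0$ and the other is $1$. The edges matched by one word therefore intersect pairwise, and, as $G_2$ has no triangles, they share a vertex. Hence the least number of words equals the least size of a vertex cover of $G_2$.

A circuit of polynomial size checks that its inputs $u,v$ are adjacent and computes their pattern. Let $\varphi$ be the usual clausal encoding of this circuit, with one variable per gate and the check required to succeed.
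\end{proof}

Fix such a formula $\varphi$, with clauses $C_1,\dots,C_h$, where $m,h\ge1$.

\paragraph{Problem (iii).}
Take $z\ar\no\no z$ for each variable $z$ of $\varphi$, a constraint expressing each clause, the constraint $\ar\no t$, and, for each $i$, the rules
\[
x_i\ar t,c_i^1\qquad t\ar x_i,c_i^1\qquad x_i\ar c_i^0\qquad \ar x_i,c_i^* .
\]
A model consists of a satisfying assignment of $\varphi$, say with pattern $\rho$, together with $t$ and the $x_i$ with $\rho_i\neq *$. Its only nonempty unfounded subset is $\{t\}\cup\{x_i\mid\rho_i=1\}$. By Lemma~\ref{lem:es}, a set that refutes it defines, through its atoms $x_i$, a word that matches $\rho$. Conversely, $\{t\}\cup\{x_i\mid y_i=1\}$ refutes it whenever $y$ matches $\rho$. So $\tau(\Pi)=\pi(\varphi)$.

\paragraph{The frames for (i) and (ii).}
The set $V$ consists of $T=\{t_0,\dots,t_{m+h-1}\}$, the atoms $x_1,\dots,x_m$, and two \emph{test atoms} $z^+,z^-$ for each variable $z$ of $\varphi$. We write $t_{m+h}$ for $t_0$. The program $H$ contains a fact for every atom, and the following rules, for $1\le i\le m$, $1\le j\le h$ and each literal $\lambda$ of $C_j$:
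\begin{align}
x_i&\ar t_{i-1},[c_i^1] \label{r1}\\
t_i&\ar x_i \label{r2}\\
t_i&\ar t_{i-1},[c_i^0] \label{r3}\\
t_i&\ar t_{i-1},[c_i^*] \label{r4}\\
t_{m+j}&\ar t_{m+j-1},[\lambda]. \label{r5}
\end{align}
The \emph{tests} in brackets are read as follows.

In case (i), $[z]$ is the body atom $z^+$ and $[\neg z]$ is the body atom $z^-$. The program $H$ also contains the rules of $H_0$, which are $t_0\ar z^+,z^-$ for each $z$, and $t_i\ar x_i,[c_i^*]$ for each $i$.

In case (ii), $[z]$ puts both $z^+$ and $z^-$ into the body, and $[\neg z]$ puts both into the head. Rule (\ref{r4}) gets $x_i$ as a second head atom, and $H_0=\emptyset$.

We show that in both cases $\tau(H,H_0)=|V|+\pi(\varphi)$.

\paragraph{Upper bound.}
Take all singletons, and the sets $T\cup\{x_i\mid y_i=1\}$ for the words $y$ of an optimal set. Let $X$ be a non-stable model of an instance, and let $U$ be a minimal nonempty unfounded subset of $X$. If $U$ is a singleton, it refutes $X$. Otherwise, by minimality and Lemma~\ref{lem:es}, each nonempty $Z\subsetneq U$ has a rule, which we call its \emph{witness}, such that
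\[
B\subseteq X\setminus Z,\qquad \emptyset\neq A\cap X\subseteq Z,\qquad B\cap U\ne\emptyset .
\]

No test atom is in $U$. In case (i), a test atom heads only its fact, so its singleton has no witness. In case (ii), suppose that $z^+\in U$. The witness of $U\setminus\{z^+\}$ has $z^+$ in its body, and hence also $z^-$, so $z^-\in X$. The witness of $\{z^+\}$ is not a fact, so it has $z^-$ in its head, contradicting $A\cap X\subseteq\{z^+\}$. The argument for $z^-$ is symmetric.

The witnesses show that $U$ induces a strongly connected subgraph of the dependency graph. Apart from edges at test atoms, this graph has only the edges $t_j\to t_{j-1}$, $t_i\to x_i$ and $x_i\to t_{i-1}$. Every cycle formed by these passes through all of $T$. Hence $T\subseteq U$.

Define an assignment $\alpha$ by making $z$ true iff $z^+\in X$ in case (i), and iff $z^+,z^-\in X$ in case (ii). In case (i), $z^+$ and $z^-$ are not both in $X$, since $t_0\ar z^+,z^-$ would then support $U$ externally. In case (ii), a witness with the test $[\neg z]$ has $z^+,z^-\notin X$. So in both cases the test of each witness is true under $\alpha$.

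The witness of $\{t_{m+j}\}$ has the form (\ref{r5}), so $\alpha$ satisfies $C_j$. Thus $\alpha$ satisfies $\varphi$; let $\rho$ be its pattern. For each $i$ there are two cases.
\begin{itemize}
\item If $x_i\in U$, the witness of $\{x_i\}$ is (\ref{r1}), because (\ref{r4}) has the true head atom $t_i$. So $\rho_i=1$.
\item If $x_i\notin U$, the witness of $\{t_i\}$ is (\ref{r3}) or (\ref{r4}). If it is (\ref{r3}), then $\rho_i=0$. If it is (\ref{r4}), then $x_i\notin X$. In case (i), this holds because $t_i\ar x_i,[c_i^*]$ would otherwise support $U$ externally. In case (ii), it follows from $A\cap X\subseteq\{t_i\}$.
\end{itemize}
Hence, if $y$ matches $\rho$, the set $T\cup\{x_i\mid y_i=1\}$ meets $X$ exactly in $U$, and refutes $X$.

\paragraph{Lower bound.}
Consider a family that is complete for all instances. All models below contain $t_0$. In each instance we keep $H_0$ and the rules that we name, and switch off all other rules by adding $\no t_0$ to them.

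For $a\in T\cup\{x_1,\dots,x_m\}$, take $X=T\cup\{x_1,\dots,x_m\}$. For a test atom $a$, take $X=V$. Keep the facts for $X\setminus\{a\}$. Then $X$ is a model whose only nonempty unfounded subset is $\{a\}$, so some member of the family meets $X$ exactly in $\{a\}$. This gives $|V|$ distinct members, none of which contains $T$.

Now let $\alpha$ satisfy $\varphi$ and have the pattern $\rho$. Let $X$ consist of $T$, the $x_i$ with $\rho_i\ne *$, and the following test atoms: $z^+$ for true $z$ and $z^-$ for false $z$ in case (i); both $z^+$ and $z^-$ for true $z$ in case (ii). Put $U=T\cup\{x_i\mid\rho_i=1\}$. Keep the facts for $X\setminus U$. For each $i$, keep (\ref{r1}) and (\ref{r2}) if $\rho_i=1$, keep (\ref{r3}) if $\rho_i=0$, and keep (\ref{r4}) if $\rho_i=*$. For each $j$, keep one rule (\ref{r5}) whose literal is true under $\alpha$.

The bodies of $H_0$ are false in $X$. Each kept rule among (\ref{r1})--(\ref{r5}) has a true body, exactly one true head atom, and exactly one body atom in $U$. These rules form a single cycle through $U$. So $X$ is a model, and $U$ is its only nonempty unfounded subset. The family therefore has a member $Y$ with $Y\cap X=U$. This member contains $T$, and the word defined by its atoms $x_i$ matches $\rho$. Hence at least $\pi(\varphi)$ members contain $T$.

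All three constructions take polynomial time, so Lemma~\ref{lem:pattern} completes the proof. \qed

\end{document}
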